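\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}

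\title{The Complexity of Learning Polytopes with a Margin,\\ with and without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of learning an intersection of $k$ halfspaces with margin $\gamma$ grows with $k$. The distribution on the unit ball is arbitrary, and so is the form of the hypothesis.

Without noise, a method of Klivans and Servedio leads to running time $k^{O(1/\sqrt\gamma)}$, while known lower bounds left room for $2^{\poly(1/\gamma)}\poly(k)$. We prove that statistical query algorithms require cost $k^{\Omega(1/(\sqrt\gamma\log(1/\gamma)))}$, so the exponent is optimal up to one logarithm. Under exponential hardness of LWE, all algorithms require time $k^{\gamma^{-1/2+o(1)}}$ over a wide range of parameters.

With arbitrary label noise, we learn to excess error $\eps$ in time $n\cdot(k/\eps)^{O(1/\gamma^2)}$ in dimension $n$. The previous bound was quasi-polynomial in $k$ and exponential in $1/\eps$. We prove that the exponent $1/\gamma^2$ is optimal up to a constant factor, for statistical query algorithms unconditionally and for all algorithms under the noisy XOR assumption.
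\end{abstract}

\section{Introduction}

Let $\B^n$ be the Euclidean unit ball in $\R^n$. A \emph{$k$-polytope} is a set $\{\vx: F(\vx)\le 0\}$, where
\begin{equation}\label{eq:F}
F(\vx)=\max_{1\le i\le k}(\vw_i\cdot\vx-\theta_i),\qquad \|\vw_i\|\le 1 .
\end{equation}
It assigns the label $+1$ to points inside it and $-1$ to points outside. We say that it \emph{fits $(\vx,y)$ with margin $\gamma$} if $-yF(\vx)\ge\gamma$. For a distribution $\D$ on $\B^n\times\{\pm1\}$, write
\[
\err(h)=\Pr_{\D}[h(\vx)\ne y],\qquad \opt_\gamma=\inf_F\Pr_{\D}[-yF(\vx)<\gamma].
\]
We study two problems.

\begin{problem}[Realizable Learning]\label{prob:real}
Given examples from a distribution that some $k$-polytope fits with margin $\gamma$ almost surely, find $h$ with $\err(h)\le\eps$.
\end{problem}

\begin{problem}[Agnostic Learning]\label{prob:agn}
Given examples from an arbitrary distribution, find $h$ with $\err(h)\le\opt_\gamma+\eps$.
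\end{problem}

Problem~\ref{prob:real} goes back to Arriaga and Vempala~\cite{AV}. For constant $\gamma$ it can be solved in time polynomial in $k$, but the degree of the polynomial is about $1/\sqrt\gamma$~\cite{KSer,GK}. To our knowledge, it was open whether the degree has to grow at all. The known hard instances~\cite{KSh07,KSh09,DV,Tie} have at most polynomially many halfspaces and an inverse-polynomial margin, both measured in the dimension. They are therefore consistent with running time $2^{\poly(1/\gamma)}\poly(n,k)$.

Less was known about Problem~\ref{prob:agn}. The best bound we are aware of is $\poly(n)\,k^{\poly(\log k/(\eps\gamma))}$, due to Chandrasekaran et al.~\cite{CKKMS}. This is not polynomial in $k$ even when $\gamma$ and $\eps$ are constants.

We show that the degree is $\tilde\Theta(1/\sqrt\gamma)$ for the first problem and $\Theta(1/\gamma^2)$ for the second. These statements are unconditional in the statistical query (SQ) model, and we give versions for general algorithms under cryptographic assumptions.

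\subsection{Our Contributions}

An SQ algorithm has \emph{cost} $Q$ if it makes at most $Q$ queries, each of tolerance at least $1/Q$. In the lower bounds of this introduction, $\gamma$ is smaller than an absolute constant. Later sections give the formal statements.

\begin{theorem}\label{thm:alg}
Problem~\ref{prob:agn} can be solved in time $n\cdot(k/\eps)^{O(1/\gamma^2)}$, and Problem~\ref{prob:real} in time $n\cdot k^{O(1/\sqrt\gamma)}\poly(1/\eps)$. The same bounds, without the factor $n$, hold for SQ cost.
\end{theorem}

The agnostic bound is the new part of this theorem. The realizable bound is essentially known~\cite{KSer,GK,BPS}, and we include its short proof so that our upper and lower bounds are in the same model. Both algorithms minimize the hinge loss for the kernel $e^{\lambda\vx\cdot\vx'}$. Our main result is that this approach is close to optimal.

\begin{theorem}\label{thm:real}
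For every $k\ge1/\gamma$, Problem~\ref{prob:real} with $\eps=1/3$ requires SQ cost $k^{\Omega(1/(\sqrt\gamma\log(1/\gamma)))}$.
\end{theorem}

The hard instances have dimension $n=\Theta(\log k/(\gamma\log(1/\gamma)))$. Hence no SQ algorithm has cost $n^{f(\gamma)}k^{O(1)}$, whatever the function $f$. In terms of the dimension, the bound reads $\exp(\Omega(\sqrt{n\log k/\log(1/\gamma)}))$. Patel and Vempala~\cite{PV} recently gave an algorithm with running time $\poly(k,1/\eps,1/\gamma)\exp(O(\sqrt{n\log k\log(1/\gamma)}))$. Earlier lower bounds matched the factor $\sqrt n$ in their exponent, and ours also matches the factor $\sqrt{\log k}$.

Noise raises the exponent to about its fourth power.

\begin{theorem}\label{thm:agn}
For every $k\ge\gamma^{-4}$, Problem~\ref{prob:agn} with $\eps=2^{-1/\gamma^2}$ requires SQ cost $k^{\Omega(1/\gamma^2)}$.
\end{theorem}

Thus the SQ cost of agnostic learning is $k^{\Theta(1/\gamma^2)}$ whenever $1/k\le\eps\le2^{-1/\gamma^2}$. In comparison, a single halfspace can be learned agnostically in time $\poly(n)(1/\eps)^{\tilde O(1/\gamma)}$~\cite{SSS}. Some gap between the two problems remains at constant accuracy: Theorem~\ref{thm:vanish} shows that reaching error $1/3$ costs $k^{\tilde\Omega(\gamma^{-2/3})}$ even when $\opt_\gamma$ tends to zero.

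\subsection{Hardness}

Our SQ instances are built from parities, so they do not resist algebraic attacks. We treat general algorithms by separate reductions.

\begin{theorem}\label{thm:crypto}
(i) If LWE is exponentially hard, then Problem~\ref{prob:real} requires time $k^{\gamma^{-1/2+o(1)}}$ as $\gamma\to0$, whenever $\log^5(1/\gamma)\le\log k\le\exp(\gamma^{-o(1)})$.

(ii) Under the noisy XOR assumption, Problem~\ref{prob:agn} requires time $k^{\Omega(1/\gamma^2)}$ for every small constant $\gamma$ and a suitable constant $\eps$.
\end{theorem}

In particular, part (i) rules out time $2^{\poly(1/\gamma)}\poly(n,k)$ in the realizable case.

\subsection{Techniques and Related Work}

The agnostic algorithm blurs the polytope with Gaussian noise of variance about $\gamma^2/\log(k/\eps)$, which barely affects points fitted with margin $\gamma$. Chandrasekaran et al.~\cite{CKKMS} also use Gaussian smoothing, which they combine with polynomial approximation and dimension reduction. We instead bound the norm of the blurred function in a kernel space directly. For the realizable algorithm we use the Chebyshev construction of~\cite{KSer}. We bound its kernel norm by the size of its coefficients, a technique of Shalev-Shwartz et al.~\cite{SSS} and Goel et al.~\cite{GKKT}.

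The realizable lower bound builds on an observation of Klivans and Sherstov~\cite{KSh07,KSh09}, also used by Tiegel~\cite{Tie}. A parity of $T$ bits is an intersection of $O(T)$ quadratic threshold functions, with margin of order $1/T^2$. This gives hardness $2^{\Omega(1/\sqrt\gamma)}$, which does not grow with $k$.

We use $m$ such blocks and require their $m$ parities to lie in one of two cosets of a linear code. The cosets are far apart, so the margin stays of order $1/T^2$ however large $m$ is. The dual code has large distance, so a useful query must identify the parities of $\Omega(m)$ blocks at once. We obtain hardness $2^{\Omega(mT)}$ with only $(T+1)^m$ halfspaces.

To put an LWE sample into this block form, we use the Reed--Solomon encoding from the Merlin--Arthur protocol of Aaronson and Wigderson~\cite{AW}. Each halfspace checks one message of Merlin. Such protocols have been converted into geometric gaps before, in hardness proofs for closest pair problems~\cite{Rub,CW,AR}.

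The agnostic lower bound uses the familiar correlation between a conjunction and a parity (see, e.g.,~\cite{Fel}). We apply it to a conjunction of $\Theta(1/\gamma^2)$ arbitrary conditions, each on $\Theta(\log k)$ bits, which we show to be a $k$-polytope with margin $\gamma$.

\section{Preliminaries}

\subsection{Notation}

Throughout, $k\ge2$ and $\gamma,\eps\in(0,1/2]$. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base two. We write $\vu^{\otimes2}$ for the vector of all products $u_iu_j$, so that $\vu^{\otimes2}\cdot\vv^{\otimes2}=(\vu\cdot\vv)^2$.

For $\varphi:\F_2^d\to[-1,1]$, let $\widehat\varphi(\xi)=\E_{\vb}[\varphi(\vb)(-1)^{\xi\cdot\vb}]$. We use two standard facts: $\sum_\xi\widehat\varphi(\xi)^2\le1$, and the average of $\varphi$ over a subspace $V$ equals $\sum_{\xi\in V^\perp}\widehat\varphi(\xi)$.

\subsection{Concept Classes}

Halfspaces in \eqref{eq:F} may be repeated, so a $k$-polytope has at most $k$ of them. Some authors define the margin as the distance to the boundary of the polytope. The two definitions agree up to a factor of two. Indeed, $F$ is $1$-Lipschitz, so a point fitted with margin $\gamma$ is at distance at least $\gamma$ from the boundary. Conversely, take the $\vw_i$ to be unit vectors. A point at distance at least $\gamma$ from the boundary has $F\le-\gamma$ if it is inside and $F>0$ if it is outside, so $F+\gamma/2$ fits it with margin $\gamma/2$.

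\subsection{Learning Models}

A learner must succeed with probability $2/3$, and its running time includes the time to evaluate its hypothesis. In upper bounds, arithmetic operations, exponentials and Gaussian draws have unit cost.

\begin{definition}[Statistical Queries~\cite{Kea}]
A statistical query of tolerance $\tau$ is a function $\varphi:\B^n\times\{\pm1\}\to[-1,1]$. An oracle for $\D$ may answer with any number within $\tau$ of $\E_\D[\varphi]$.
\end{definition}

We use the following form of a standard argument (cf.~\cite{BFJ}).

\begin{lemma}\label{lem:sq}
Let $\D_0$ be a distribution whose label is uniform and independent of $\vx$. Let $\D_s$ be a distribution indexed by a random variable $s$. Suppose that
\[
\E_s\bigl|\E_{\D_s}[\varphi]-\E_{\D_0}[\varphi]\bigr|\le\delta\le1/4
\]
for every query $\varphi$, and let $Q=1/(2\sqrt\delta)$. For every algorithm of SQ cost $Q$ there are an $s$ and an oracle for $\D_s$ on which its hypothesis has error at least $1/2-1/Q$ with probability at least $1/2$.
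\end{lemma}

\begin{proof}
The oracle answers $\E_{\D_0}[\varphi]$ if this is within $1/Q$ of the true value, and gives the true value otherwise. Fix the coins of the algorithm, and consider the run in which every answer is $\E_{\D_0}[\varphi]$. This run produces at most $Q$ queries and a hypothesis $h$, none of which depends on $s$. Add $\mathbf 1[h(\vx)\ne y]$ to the list of queries.

By Markov's inequality, with probability at least $1-(Q+1)Q\delta\ge1/2$ over $s$, every listed query has expectations under $\D_s$ and $\D_0$ within $1/Q$ of each other. In that event the actual run is the one just described, and $\err(h)\ge1/2-1/Q$. Average over the coins and then fix $s$.
\end{proof}

\subsection{Kernel Methods}

Let $\vz\sim\mathcal N(0,I_n)$ and $\lambda\ge1$. Define
\[
\Phi_\vz(\vx)=\exp\bigl(\sqrt\lambda\,\vz\cdot\vx-\lambda\|\vx\|^2/2\bigr).
\]
The Gaussian moment generating function gives $\E[\Phi_\vz(\vx)\Phi_\vz(\vx')]=e^{\lambda\vx\cdot\vx'}$, and $\E[\Phi_\vz(\vx)^4]\le e^{6\lambda}$ on $\B^n$. As a function of $\vz$, $\Phi_\vz(\vx)$ is the density of $\mathcal N(\sqrt\lambda\vx,I_n)$ relative to $\mathcal N(0,I_n)$. This gives the second equality in the next definition.

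\begin{definition}\label{def:weight}
A function $g:\B^n\to\R$ has \emph{$\lambda$-weight at most $B$} if there is $A:\R^n\to\R$ with $\E[A(\vz)^2]\le B^2$ and
\[
g(\vx)=\E[A(\vz)\Phi_\vz(\vx)]=\E[A(\vz+\sqrt\lambda\,\vx)].
\]
\end{definition}

Weights are subadditive, by the triangle inequality in $L_2$.

\begin{lemma}\label{lem:poly}
If $\|\vw\|\le1$ and $d\le\lambda$, then $\sum_{j=0}^d\beta_j(\vw\cdot\vx)^j$ has $\lambda$-weight at most $\sum_j|\beta_j|$.
\end{lemma}

\begin{proof}
It suffices to treat $(\vw\cdot\vx)^j$ with $\|\vw\|=1$. For a standard normal $Z$, the Hermite polynomial $\mathrm{He}_j$ satisfies $\E[\mathrm{He}_j(Z+t)]=t^j$ and $\E[\mathrm{He}_j(Z)^2]=j!$. Take $A(\vz)=\lambda^{-j/2}\mathrm{He}_j(\vw\cdot\vz)$, and note that $j!\le\lambda^j$.
\end{proof}

\subsection{Codes}

The only fact we need about binary codes is the Gilbert--Varshamov bound, in the following form.

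\begin{lemma}\label{lem:code}
For every even $m\ge2$ there is a subspace $C\subseteq\F_2^m$ of dimension $m/2$ whose nonzero words have Hamming weight more than $m/10$. There is also a vector $\ve$ at Hamming distance more than $m/10$ from every word of $C^\perp$.
\end{lemma}

\begin{proof}
A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. So for any subspace of dimension at most $m/2$, some vector is at distance more than $m/10$ from it. Build $C$ by repeatedly adjoining such a vector, and then apply the same observation to $C^\perp$.
\end{proof}

\section{Learning Polytopes with a Margin}

\subsection{Overview of the Algorithm and Its Analysis}

Let $\Loss(g)=\E_\D[\max(0,1-yg(\vx))]$ be the hinge loss. The algorithm draws random features $\Phi_\vz$, minimizes $\Loss$ over their linear combinations of bounded norm, and thresholds the result. These steps are standard~\cite{RR,FGV,KKMS}, and the next lemma records what they give. It then remains to exhibit a function of low weight and low loss.

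\begin{lemma}\label{lem:learn}
Given $\lambda,B\ge1$ and $\eps$, there is an algorithm with the following property. If $g$ has $\lambda$-weight at most $B$, then with probability at least $2/3$ the algorithm outputs $h$ with $\err(h)\le\Loss(g)/2+\eps$. Its SQ cost is $\poly(e^\lambda B/\eps)$, and on random examples it runs in time $n\cdot\poly(e^\lambda B/\eps)$.
\end{lemma}

\begin{proof}
Set $\eta=\eps/20$, $R=Be^{3\lambda}/\eta$ and $M=\lceil(BR/\eta)^2\rceil$.

\emph{Features.} Draw independent Gaussians $\vz_1,\dots,\vz_M$, and define $\psi(\vx)\in\R^M$ by
\[
\psi_i(\vx)=\min(\Phi_{\vz_i}(\vx),R)/\sqrt M .
\]
Then $\|\psi(\vx)\|\le R$. Let $A$ represent $g$ as in Definition~\ref{def:weight}, and put $u^*_i=A(\vz_i)/\sqrt M$.

Fix $\vx$. We have $0\le\Phi-\min(\Phi,R)\le\Phi^2/R$. By Cauchy--Schwarz, the mean of $\vu^*\cdot\psi(\vx)$ is therefore within $Be^{3\lambda}/R=\eta$ of $g(\vx)$. Its variance is at most $B^2R^2/M\le\eta^2$. Hence $\E|\vu^*\cdot\psi(\vx)-g(\vx)|\le2\eta$. Also $\E\|\vu^*\|^2\le B^2$. By Markov's inequality, with probability at least $0.89$,
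\[
\|\vu^*\|\le10B\qquad\text{and}\qquad \Loss(\vu^*\cdot\psi)\le\Loss(g)+20\eta .
\]

\emph{Optimization.} A subgradient of $\vu\mapsto\Loss(\vu\cdot\psi)$ is $-\E_\D[y\,\mathbf 1[y\,\vu\cdot\psi(\vx)<1]\,\psi(\vx)]$. With $M$ queries of tolerance $\tau=\eta/(20BR)$ we estimate it to Euclidean error $R\tau$, and the estimate has norm at most $2R$.

Run projected gradient descent with these estimates on the ball of radius $10B$. Start at the origin and take $J=\lceil(20BR/\eta)^2\rceil$ steps of size $5B/(R\sqrt J)$. By the standard regret bound and convexity, the average iterate $\bar\vu$ satisfies
\[
\Loss(\bar\vu\cdot\psi)\le\Loss(\vu^*\cdot\psi)+\frac{20BR}{\sqrt J}+20BR\tau\le\Loss(g)+22\eta .
\]

\emph{Thresholding.} Let $\bar g=\bar\vu\cdot\psi$. Divide $[-1,1]$ into $\lceil1/\eta\rceil$ equal intervals, and consider the classifiers $\mathrm{sign}(\bar g-\theta)$ for the midpoints $\theta$. On any example, the fraction of these classifiers that err is at most $\max(0,1-y\bar g(\vx))/2+\eta$. Estimate the error of each with tolerance $\eta$, and output the best. Its error is at most $\Loss(\bar g)/2+3\eta\le\Loss(g)/2+14\eta$.

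Finally, let $Q$ be the SQ cost of this procedure. By Hoeffding's inequality, $O(Q^2\log Q)$ fresh examples per query give valid answers to all queries with probability $0.9$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\paragraph{The agnostic case.}
Choose $F$ whose margin error is at most $\opt_\gamma+\eps/3$, and let $f:\R^n\to\{\pm1\}$ be the labeling it defines. Set
\[
\lambda=2\gamma^{-2}\ln(6k/\eps),\qquad g(\vx)=\E[f(\vx+\vz/\sqrt\lambda)].
\]
The choice $A(\vz)=f(\vz/\sqrt\lambda)$ shows that $g$ has $\lambda$-weight at most $1$. Since $|g|\le1$,
\[
\Loss(g)/2=\Pr_{(\vx,y),\,\vz}[f(\vx+\vz/\sqrt\lambda)\ne y].
\]
Except with probability $2ke^{-\lambda\gamma^2/2}=\eps/3$, we have $|\vw_i\cdot\vz|<\gamma\sqrt\lambda$ for every $i$. In that case the perturbation changes $F$ by less than $\gamma$, so it preserves the label of every example fitted with margin $\gamma$. Therefore $\Loss(g)/2\le\opt_\gamma+2\eps/3$. Apply Lemma~\ref{lem:learn} with accuracy $\eps/3$, noting that $e^\lambda=(6k/\eps)^{2/\gamma^2}$.

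\paragraph{The realizable case.}
Let $F$ fit $\D$ with margin $\gamma$. Clipping each $\theta_i$ to $[-2,2]$ preserves this property, so assume $|\theta_i|\le2$. Let $\mathsf C_d$ be the Chebyshev polynomial of degree $d=\lceil\log(4k+2)/\sqrt\gamma\rceil$. It is bounded by $1$ in absolute value on $[-1,1]$ and increasing on $[1,\infty)$, and
\[
\mathsf C_d(1+\gamma)\ge\tfrac12(1+\sqrt\gamma)^d\ge2^{d\sqrt\gamma-1}\ge2k+1 .
\]
Define
\[
t_i(\vx)=1+\frac{\vw_i\cdot\vx-\theta_i+\gamma}{2},\qquad g(\vx)=k+1-\sum_{i=1}^k\mathsf C_d(t_i(\vx)).
\]
On $\B^n$ every $t_i$ is at least $-1/2$. On a positive example every $t_i$ is at most $1$, so $g\ge1$. On a negative example some $t_i$ is at least $1+\gamma$, so $g\le(k+1)+(k-1)-(2k+1)=-1$. Thus $\Loss(g)=0$.

As a polynomial in $\vw_i\cdot\vx$, the function $t_i$ has coefficients whose absolute values sum to at most $3$. By the recurrence $\mathsf C_{j+1}(t)=2t\,\mathsf C_j(t)-\mathsf C_{j-1}(t)$, the corresponding sum for $\mathsf C_d(t_i)$ is at most $7^d$. Lemma~\ref{lem:poly} with $\lambda=d$ shows that $g$ has $\lambda$-weight at most $B=k+1+k7^d$. Since $e^\lambda B=k^{O(1/\sqrt\gamma)}$, Lemma~\ref{lem:learn} completes the proof. \qed

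\section{Statistical Query Lower Bounds}

\subsection{Two Families of Polytopes}

We first describe two ways to realize a Boolean labeling by a polytope. In both, the embedding of the examples does not depend on the labeling.

Let $\va=(\va_1,\dots,\va_m)$ and $\vb=(\vb_1,\dots,\vb_m)$ consist of $m$ blocks in $\{0,1\}^T$. The \emph{profile} of $\vb$ is the vector of integer inner products
\[
\pi_\va(\vb)=(\va_1\cdot\vb_1,\dots,\va_m\cdot\vb_m)\in\{0,\dots,T\}^m .
\]
With $\bigoplus$ denoting concatenation, define
\[
\phi(\vb)=\frac1{2T\sqrt m}\bigoplus_{j=1}^m\bigl(\vb_j,\sqrt T\bigr)^{\otimes2}\in\R^{m(T+1)^2}.
\]
Each of the $m$ pieces has norm $\|\vb_j\|^2+T\le2T$, so $\|\phi(\vb)\|\le1$.

\begin{lemma}\label{lem:profile}
Fix $\va$ and nonempty sets $X_+,X_-\subseteq(\{0,1\}^T)^m$. Suppose that $\pi_\va(\vb)$ and $\pi_\va(\vb')$ differ in at least $\rho m$ coordinates whenever $\vb\in X_+$ and $\vb'\in X_-$. Then there is a $(T+1)^m$-polytope that fits $(\phi(\vb),\pm1)$ with margin $\rho/(8T^2)$ for all $\vb\in X_\pm$.
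\end{lemma}

\begin{proof}
For each $\vv\in\pi_\va(X_-)$, let
\[
\vw_\vv=-\frac1{2T\sqrt m}\bigoplus_{j=1}^m\bigl(\va_j,-v_j/\sqrt T\bigr)^{\otimes2}.
\]
Since $\|\va_j\|^2+v_j^2/T\le2T$, we have $\|\vw_\vv\|\le1$. Moreover,
\[
\vw_\vv\cdot\phi(\vb)=-\frac1{4T^2m}\sum_{j=1}^m(\va_j\cdot\vb_j-v_j)^2=-\frac{\|\pi_\va(\vb)-\vv\|^2}{4T^2m}.
\]
The maximum of this quantity over $\vv$ is $0$ for $\vb\in X_-$ and at most $-\rho/(4T^2)$ for $\vb\in X_+$. Take $F(\vx)=\max_\vv\vw_\vv\cdot\vx+\rho/(8T^2)$.
\end{proof}

\begin{lemma}\label{lem:product}
For all $r,T\ge1$ there is a map $\phi':(\{0,1\}^r)^T\to\B^{2rT}$ with the following property. Let $S=S_1\times\dots\times S_T$ be a proper subset of the domain, and label $\phi'(\vb)$ positive exactly when $\vb\in S$. Then some $T2^r$-polytope fits all these examples with margin $1/(10\sqrt T)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:code} with $m=2r$, and write the codewords as normalized sign vectors. This gives unit vectors $E(\vu)\in\R^{2r}$, indexed by $\vu\in\{0,1\}^r$, with pairwise inner products at most $4/5$. Let $\phi'(\vb)=T^{-1/2}\bigoplus_jE(\vb_j)$. Writing $\vx_j$ for the $j$th block of $\vx$, take
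\[
F(\vx)=\max_{(j,\vu):\ \vu\notin S_j}E(\vu)\cdot\vx_j-\frac{9}{10\sqrt T}.
\]
At $\vx=\phi'(\vb)$, the maximum equals $1/\sqrt T$ if $\vb\notin S$, and is at most $4/(5\sqrt T)$ if $\vb\in S$.
\end{proof}

\subsection{Formal Version of Theorem~\ref{thm:real} and Its Proof}

Let $m$ be even, let $T\ge22$, and take $C$ and $\ve$ from Lemma~\ref{lem:code}. Choose the blocks $\va_1,\dots,\va_m$ independently and uniformly from the nonzero vectors of $\{0,1\}^T$. Define a distribution $\mathcal P_\va$ on pairs $(\vb,\sigma)$ as follows.
\begin{enumerate}
\item Draw a uniform bit $\sigma$. The label is $y=(-1)^\sigma$.
\item Draw $\vu$ uniformly from the coset $C^\perp+\sigma\ve$.
\item Draw the blocks $\vb_j$ independently and uniformly subject to $\va_j\cdot\vb_j\equiv u_j\pmod2$.
\end{enumerate}
By the choice of $\ve$, examples with opposite labels have profiles that differ in more than $m/10$ coordinates.

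\begin{lemma}\label{lem:bias}
For every $\varphi:\F_2^{mT+1}\to[-1,1]$, we have $\E_\va\bigl|\E_{\mathcal P_\va}[\varphi]-\widehat\varphi(0)\bigr|\le2^{-mT/40}$.
\end{lemma}

\begin{proof}
Each $\va_j$ is nonzero, so each congruence in step 3 has exactly $2^{T-1}$ solutions. Hence $\mathcal P_\va$ is uniform on the subspace of $\F_2^{mT+1}$ defined by the equations
\[
\sum_{j=1}^mc_j(\va_j\cdot\vb_j)+(\vc\cdot\ve)\,\sigma=0\qquad(\vc\in C).
\]
The orthogonal complement of this subspace consists of the distinct vectors
\[
\xi_{\vc,\va}=(c_1\va_1,\dots,c_m\va_m,\ \vc\cdot\ve)\qquad(\vc\in C).
\]
Therefore
\[
\E_{\mathcal P_\va}[\varphi]-\widehat\varphi(0)=\sum_{\vc\in C\setminus\{0\}}\widehat\varphi(\xi_{\vc,\va}).
\]
Fix a nonzero $\vc\in C$. Its weight exceeds $m/10$, so for random $\va$ the vector $\xi_{\vc,\va}$ is uniform on a set of at least $2^{(T-1)m/10}$ points. By Cauchy--Schwarz and $\sum_\xi\widehat\varphi(\xi)^2\le1$, we get $\E_\va|\widehat\varphi(\xi_{\vc,\va})|\le2^{-(T-1)m/20}$. Summing over $\vc$ gives at most $2^{m/2-(T-1)m/20}$, which is at most $2^{-mT/40}$ for $T\ge22$.
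\end{proof}

Now embed the examples in a unit ball by any map that does not depend on $\va$. A statistical query is then a function of $(\vb,\sigma)$. Apply Lemma~\ref{lem:sq} with $\D_0$ the image of the uniform distribution. It shows that, for some $\va$ and some oracle, an algorithm of cost
\begin{equation}\label{eq:Q}
Q=2^{mT/80-1}
\end{equation}
has error at least $1/2-1/Q$ with probability at least $1/2$. For large $T$ this error exceeds $1/3$.

\begin{theorem}[Formal Version of Theorem~\ref{thm:real}]\label{thm:realformal}
There are constants $c,\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$ and $k\ge1/\gamma$. In some dimension $n=\Theta(\log k/(\gamma\log(1/\gamma)))$, every SQ algorithm for Problem~\ref{prob:real} with $\eps=1/3$ has cost at least $k^{c/(\sqrt\gamma\log(1/\gamma))}$.
\end{theorem}

\begin{proof}
Let $T=\lfloor(80\gamma)^{-1/2}\rfloor$, and let $m$ be the largest even integer with $(T+1)^m\le k$. Since $k\ge1/\gamma\ge(T+1)^2$, we have $m\ge2$, and so $m=\Theta(\log k/\log(1/\gamma))$.

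Embed $\mathcal P_\va$ by $\phi$, in dimension $n=m(T+1)^2$. By Lemma~\ref{lem:profile} with $\rho=1/10$, for every $\va$ some $k$-polytope fits the resulting distribution with margin $1/(80T^2)\ge\gamma$. The claim follows from \eqref{eq:Q}, because $mT=\Theta(\log k/(\sqrt\gamma\log(1/\gamma)))$.
\end{proof}

\subsection{Formal Version of Theorem~\ref{thm:agn} and Its Proof}

\begin{theorem}[Formal Version of Theorem~\ref{thm:agn}]
There are constants $c,\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$, $k\ge\gamma^{-4}$ and $\eps\le2^{-1/\gamma^2}$. In some dimension $n=O(\log k/\gamma^2)$, every SQ algorithm for Problem~\ref{prob:agn} has cost at least $k^{c/\gamma^2}$.
\end{theorem}

\begin{proof}
Let $T=\lfloor1/(100\gamma^2)\rfloor$ and $r=\lfloor\log(k/T)\rfloor$. Then $r\ge\frac12\log k$, and $r\ge14$ if $\gamma_0$ is small. Choose $\vs=(\vs_1,\dots,\vs_T)$ with independent, uniform, nonzero blocks in $\F_2^r$. Let $\D_\vs$ be the law of $(\phi'(\vb),(-1)^{\vs\cdot\vb})$ for uniform $\vb$.

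The product set $S=\{\vb:\vs_j\cdot\vb_j=0\text{ for all }j\}$ has probability $2^{-T}$, and all its points are labeled positive. The polytope of Lemma~\ref{lem:product} fits every example with margin $\gamma$, except the positive examples outside $S$. Thus $\opt_\gamma\le1/2-2^{-T}$, and the learner must reach error at most $1/2-2^{-T-1}$.

View a query as a function $\varphi(\vb,\sigma)$, where $y=(-1)^\sigma$. Its expectation under $\D_\vs$ is $\widehat\varphi(0)+\widehat\varphi(\vs,1)$. Since $\vs$ is uniform on at least $2^{(r-1)T}$ points, $\E_\vs|\widehat\varphi(\vs,1)|\le2^{-(r-1)T/2}$. So Lemma~\ref{lem:sq} applies with $Q=2^{(r-1)T/4-1}$. As $r\ge14$, we have $1/Q<2^{-T-1}$, and an algorithm of cost $Q$ fails with probability at least $1/2$. Finally, $Q=k^{\Omega(1/\gamma^2)}$.
\end{proof}

\subsection{Vanishing Noise}

The quadratic features in $\phi$ serve to compute the squared length of the profile. After centering, this length is nearly the same for most examples. We can therefore drop these features and gain margin, if we give up on the few remaining examples.

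\begin{theorem}\label{thm:vanish}
There are constants $c,\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$, all $\eta\in(0,1/4)$ and all $k\ge k_0(\gamma,\eta)$. Every SQ algorithm that achieves error $1/3$ whenever $\opt_\gamma\le\eta$ has cost at least $k^{c/(\gamma^{2/3}\log(1/\gamma))}$.
\end{theorem}

\begin{proof}
Let $T=\lfloor(30\gamma)^{-2/3}\rfloor$, and let $m$ be the largest even integer with $(T+1)^m\le k$. Take $k_0$ large enough that $m\ge200T^2/\eta$. Embed $\mathcal P_\va$ by the unit vector $\vx$ with coordinates $(-1)^{b_{j,i}}/\sqrt{mT}$. By \eqref{eq:Q}, it suffices to show that $\opt_\gamma\le\eta$ for every $\va$.

Define the centered profile $\vp$ by
\[
p_j=\sum_ia_{j,i}(-1)^{b_{j,i}}=\|\va_j\|^2-2\,\va_j\cdot\vb_j .
\]
The code $C$ has no nonzero word of weight at most two. So the bits $u_j$ in step 2 are uniform and pairwise independent, and hence so are the blocks $\vb_j$. Each $p_j$ is a sum of at most $T$ independent signs. It follows that $\mu=\E\|\vp\|^2\le mT$ and $\mathrm{Var}(\|\vp\|^2)\le2mT^2$.

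Call an example \emph{typical} if $\bigl|\|\vp\|^2-\mu\bigr|\le m/10$. By Chebyshev's inequality, atypical examples have probability at most $200T^2/m\le\eta$.

Let $V$ be the set of centered profiles of typical negative examples. It is nonempty and has at most $k$ elements. For $\vv\in V$, put
\[
\vw_\vv=\frac{(v_1\va_1,\dots,v_m\va_m)}{T\sqrt{2m}},\qquad \theta_\vv=\frac{\|\vv\|^2-m/20}{\sqrt2\,mT^{3/2}} .
\]
Then $\|\vw_\vv\|\le1$, because $\|\vv\|^2\le2mT$. Also $\vw_\vv\cdot\vx=\vv\cdot\vp/(\sqrt2\,mT^{3/2})$.

A typical negative example has $\vv\cdot\vp=\|\vv\|^2$ for the choice $\vv=\vp$. For a typical positive example and any $\vv\in V$, the vectors $\vp$ and $\vv$ differ by at least $2$ in more than $m/10$ coordinates. Also $\|\vp\|^2\le\|\vv\|^2+m/5$. Hence
\[
\vv\cdot\vp=\tfrac12\bigl(\|\vv\|^2+\|\vp\|^2-\|\vp-\vv\|^2\bigr)\le\|\vv\|^2-m/10 .
\]
The polytope defined by the pairs $(\vw_\vv,\theta_\vv)$ therefore fits all typical examples with margin $1/(20\sqrt2\,T^{3/2})\ge\gamma$.
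\end{proof}

\section{Hardness for General Algorithms}

We now prove Theorem~\ref{thm:crypto}. Learners in this section are randomized Turing machines. Both reductions produce margin at least $2\gamma$. Truncating the coordinates of the examples to $O(\log(n/\gamma))$ bits therefore leaves margin $\gamma$, and we do not mention precision again. When we run a learner on data that violate its promise, we stop it, and its hypothesis, at the time bound.

\subsection{The Realizable Case}

Let $q$ be the least prime that is at least $N^2$. An \emph{LWE sample} with secret $\vs\in\F_q^N$ is a pair $(\vu,\vu\cdot\vs+\nu)$. Here $\vu$ is uniform in $\F_q^N$, and $\nu$ is a centered Gaussian of standard deviation $N$, rounded to the nearest integer.

\begin{assumption}[Exponential LWE]\label{as:lwe}
There is $c_0>0$ such that, for all large $N$, no randomized circuit of size $2^{c_0N}$ distinguishes LWE samples with a uniform secret from uniform samples with advantage $1/2$.
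\end{assumption}

These parameters lie in the range of Regev's reduction from worst-case lattice problems~\cite{Reg}, and the known attacks take time $2^{\Omega(N)}$.

The next lemma is the encoding of~\cite{AW}, written out in bits. It converts a difference in one long inner product into many differences between profiles.

\begin{lemma}\label{lem:rs}
Let $q$ be a prime with $4r\le q\le2^\ell$, and let $m=4r\ell^2$. There are polynomial-time maps $\va,\vb:\F_q^{rT}\to(\{0,1\}^T)^m$ with the following property. If $\vs\cdot\vc\ne\vs\cdot\vc'$, then $\pi_{\va(\vs)}(\vb(\vc))$ and $\pi_{\va(\vs)}(\vb(\vc'))$ differ in at least $m/(2\ell^2)$ coordinates.
\end{lemma}

\begin{proof}
Arrange $\vs$ and $\vc$ as $r\times T$ arrays. For $t=1,\dots,T$, let $S_t$ and $C_t$ be the polynomials over $\F_q$ of degree less than $r$ with $S_t(i)=s_{i,t}$ and $C_t(i)=c_{i,t}$ for $i=1,\dots,r$. The polynomial $P_\vc=\sum_tS_tC_t$ has degree at most $2r-2$, and
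\[
\sum_{i=1}^rP_\vc(i)=\vs\cdot\vc .
\]

Index the blocks by triples $(i,\alpha,\beta)$ with $1\le i\le4r$ and $0\le\alpha,\beta<\ell$. Represent field elements by integers in $\{0,\dots,q-1\}$. Block $(i,\alpha,\beta)$ of $\va(\vs)$ lists bit $\alpha$ of $S_1(i),\dots,S_T(i)$. The same block of $\vb(\vc)$ lists bit $\beta$ of $C_1(i),\dots,C_T(i)$. The profile $\pi$ of $\vb(\vc)$ then satisfies
\begin{equation}\label{eq:bits}
P_\vc(i)\equiv\sum_{\alpha,\beta}2^{\alpha+\beta}\pi_{i,\alpha,\beta}\pmod q .
\end{equation}
If $\vs\cdot\vc\ne\vs\cdot\vc'$, then $P_\vc\ne P_{\vc'}$, so these polynomials differ at more than $2r$ of the points $1,\dots,4r$. By \eqref{eq:bits}, each such point contributes a coordinate in which the profiles differ. Finally, $2r=m/(2\ell^2)$.
\end{proof}

\begin{theorem}[Formal Version of Theorem~\ref{thm:crypto}(i)]\label{thm:lwe}
Under Assumption~\ref{as:lwe}, every algorithm for Problem~\ref{prob:real} has the following property. Let $z=\log k/\sqrt\gamma$ be sufficiently large, and suppose that $\min(\log k,\gamma^{-1/2})\ge\log^4z$. Then, for $\eps=1/3$ and some $n=O(\log k/\gamma)$, the algorithm takes time $2^{\Omega(z/\log^4z)}$.
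\end{theorem}

\begin{proof}
Set
\[
\ell=2\lceil\log z\rceil+1,\qquad T=\Bigl\lfloor\frac1{8\ell\sqrt\gamma}\Bigr\rfloor,\qquad r=\Bigl\lfloor\frac{\log k}{4\ell^3}\Bigr\rfloor,\qquad N=rT-1 .
\]
The hypothesis gives $r,T\ge1$ and $N=\Theta(z/\log^4z)$. The LWE modulus satisfies $4r\le q\le2N^2\le2^\ell$, so Lemma~\ref{lem:rs} applies with $m=4r\ell^2$.

Given a sample $(\vu,t)$, draw a uniform bit $\sigma$ and let $\vc=(\vu,\ t+\sigma\lfloor q/2\rfloor)\in\F_q^{rT}$. Give the learner the example $(\phi(\vb(\vc)),(-1)^\sigma)$. It has dimension $m(T+1)^2=O(\log k/\gamma)$ and can be computed in time $\poly(N)$.

If the samples are uniform, then $\vc$ is independent of $\sigma$, and every hypothesis has error $1/2$.

Suppose instead that they are LWE samples, and let $\vs'=(-\vs,1)$. Then $\vs'\cdot\vc=\nu+\sigma\lfloor q/2\rfloor$. Condition on $|\nu|\le q/8$, an event that fails with probability $e^{-\Omega(N^2)}$. Examples with opposite labels now have different values of $\vs'\cdot\vc$. By Lemma~\ref{lem:rs}, we may apply Lemma~\ref{lem:profile} with $\va=\va(\vs')$ and $\rho=1/(2\ell^2)$. It gives a polytope that fits the conditioned distribution with margin $1/(16\ell^2T^2)\ge2\gamma$. The number of halfspaces is at most $(T+1)^m\le2^{4r\ell^3}\le k$.

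Let the learner run in time $\tau\le2^N$. Run it, estimate the error of its hypothesis on a large constant number of fresh examples, and accept if the estimate is below $5/12$. On uniform samples we accept with probability at most $0.01$. On LWE samples, the conditioning holds for all examples with probability $1-o(1)$, so we accept with probability at least $2/3-0.01-o(1)$. This test is a circuit of size $\poly(\tau,N)$ with advantage more than $1/2$. Assumption~\ref{as:lwe} forces $\tau=2^{\Omega(N)}$.
\end{proof}

In the range of Theorem~\ref{thm:crypto}(i), we have $\log z\le2(\log k)^{1/5}$ and $\log z=\gamma^{-o(1)}$. So the hypothesis of Theorem~\ref{thm:lwe} holds for small $\gamma$, and its bound equals $k^{\gamma^{-1/2+o(1)}}$.

\subsection{The Agnostic Case}

A \emph{noisy $T$-XOR sample} with secret $\vs\in\F_2^N$ consists of a uniform tuple $(i_1,\dots,i_T)$ of distinct indices and the bit $\sigma=s_{i_1}+\dots+s_{i_T}+\nu$. Here $\nu$ is an independent bit that equals $1$ with probability $1/4$.

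\begin{assumption}[Noisy XOR]\label{as:xor}
There is $c_1>0$ such that the following holds for every large constant $T$. No polynomial-time algorithm distinguishes, with advantage $1/2$ for all large $N$, between $N^{c_1T}$ noisy $T$-XOR samples with a uniform secret and the same number of samples whose bits $\sigma$ are uniform and independent.
\end{assumption}

Assumptions of this kind appear in~\cite{Ale,ABW}, and Daniely~\cite{Dan} used one to prove hardness of agnostically learning halfspaces. The known polynomial-time algorithms need about $N^{T/2}$ samples (see~\cite{FPV}).

\begin{theorem}[Formal Version of Theorem~\ref{thm:crypto}(ii)]
Under Assumption~\ref{as:xor}, there are constants $c,\gamma_0>0$ such that the following holds. For every fixed $\gamma\le\gamma_0$ and $\eps=2^{-1/\gamma^2}$, no algorithm solves Problem~\ref{prob:agn} in time $\poly(n)\,k^{c/\gamma^2}$.
\end{theorem}

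\begin{proof}
Let $T=\lfloor1/(400\gamma^2)\rfloor$, $r=\lceil\log N\rceil$ and $k=T2^r$. Write each index with $r$ bits, and turn a sample into the example $(\phi'(i_1,\dots,i_T),(-1)^\sigma)$. The greedy code that defines $\phi'$ can be constructed in time $\poly(N)$. If the bits $\sigma$ are uniform, every hypothesis has error $1/2$.

Suppose instead that the samples have secret $\vs$. With probability $1-o(1)$, a fraction $1/2+o(1)$ of the bits of $\vs$ are zero. Then $\Pr[y=1]=1/2+o(1)$, and the product set $S=\{s_{i_1}=\dots=s_{i_T}=0\}$ has probability $2^{-T}+o(1)$. Conditioned on $S$, the label is positive with probability $3/4$. The polytope of Lemma~\ref{lem:product} has margin at least $2\gamma$, and it shows that
\[
\opt_\gamma\le\Pr[y=1]-\tfrac34\Pr[S]+\tfrac14\Pr[S]=\tfrac12-2^{-T-1}+o(1).
\]
Since $\eps\le2^{-T-2}$, a successful learner has error at most $1/2-2^{-T-3}$ for large $N$. A constant number of fresh examples then distinguishes the two cases with advantage more than $1/2$.

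We have $n=O(\log N)$, $k\le2TN$ and $\gamma^{-2}\le800T$. For $c=c_1/1600$, the distinguisher runs in polynomial time and uses at most $N^{c_1T/2+o(1)}$ samples. This contradicts Assumption~\ref{as:xor}.
\end{proof}

\section{Conclusions and Open Problems}

For a fixed margin $\gamma$, polytopes can be learned in polynomial time even under arbitrary label noise. In the SQ model, the degree of the polynomial is $\tilde\Theta(1/\sqrt\gamma)$ without noise and $\Theta(1/\gamma^2)$ with noise, and one kernel method attains both.

Three gaps remain. First, our realizable exponents differ by a factor of $\log(1/\gamma)$, which comes from spending $\log(T+1)$ bits on each coordinate of a profile. Second, the LWE reduction needs $1/\gamma$ to grow at least as a power of $\log\log k$, so for constant $\gamma$ our realizable lower bound covers only SQ algorithms. Third, when $\eps$ is a constant independent of $\gamma$, we place the agnostic exponent only between $\tilde\Omega(\gamma^{-2/3})$ and $O(\gamma^{-2})$.

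\end{document}
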